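# Zeros, Redundant Inputs, and Robust Linear Regulation of Non-periodic Non-smooth Exogenous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an exponentially stabilising linear regulator can reject signals generated in explicit form despite small perturbations of all plant matrices. The plants are linear, time-invariant, strictly proper, minimal and right invertible. We first consider a class of persistently non-harmonic signals, which includes square and triangular waves with irregular switching times. For these signals the problem is solvable if and only if the plant has no transmission zeros, stable or unstable, and $CB$ has full row rank. It is therefore unsolvable for every single-input single-output plant of order at least two, even by infinite-dimensional regulators. With one redundant input it is generically solvable by finite-dimensional error feedback. We then consider plants that fail this test and prove a converse of the internal model principle: the bounded signals that they can robustly reject are exactly those generated, asymptotically, by a slowly varying non-resonant linear exosystem. A circuit example illustrates both sides of the test.

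## I. Introduction

The classical theory of robust output regulation assumes that references and disturbances solve $\dot\omega=S\omega$. For a stabilisable and detectable plant, a robust regulator then exists exactly when no non-decaying mode of $S$ is a transmission zero [1], [2]. Many signals of practical interest have no such model. The theory has therefore been extended to periodic exosystems [3], [4] and to systems with periodic jumps [5], [6].

Niu, Astolfi and Scarciotti [7] removed both periodicity and smoothness by using the explicit generator
$$\omega(t)=\Lambda(t)\omega_0. \tag{1}$$
They treat single-input single-output (SISO) time-invariant plants; the nominal regulator equations are studied further in [8]. Their robust designs, like those of [3], [5], assume that the error-zeroing inputs of all the uncertain plants lie in one finite-dimensional space. This leaves open which plants, and which signals, admit a robust regulator at all.

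The closest work on this question is by Zha and Zhang [9], for smooth minimum-phase SISO time-varying systems. They show that a finite-dimensional linear internal model exists exactly when the error-zeroing inputs have a finite linear parameterisation, and that uncertain zero dynamics can destroy this property. For non-periodic systems they leave open whether a linear regulator can succeed without such a model [9, Remark 4.2]. Their later work [10] turns to nonlinear adaptation. Related obstructions are known in repetitive control [11] and for nonlinear plants [12].

*Contributions.* For time-invariant plants satisfying Assumption 1 below, and exponentially stabilising linear regulators, we prove three results (Section III).

1. For the persistently non-harmonic signals of Assumption 3, robust solvability is decided by one rank test on the nominal plant (Theorem 1). No structure is imposed on the parameter perturbations. The necessity part covers infinite-dimensional regulators that measure the whole state.
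2. With exactly one redundant input, more states than inputs, and signals with no harmonic part, one plant-independent internal model serves every compact set of plants that pass the test (Theorem 2).
3. For plants that fail the test, we classify the bounded signals that can be robustly rejected (Theorem 3). For these plants and signals this settles the question in [9, Remark 4.2]: a finite linear parameterisation is not necessary.

Necessity is proved in Section IV and sufficiency in Section V. Section VI revisits the circuit of [7]. Three tools are adapted from elsewhere. The dimension bound uses a covering argument in the spirit of [13], [14]. The internal model rests on a Bézout identity, as does multichannel inverse filtering [15]. The stabiliser uses the probing and polynomial approximation idea of Luo and Miller [16], [17].

**Notation.** $D=d/dt$ is understood in the sense of distributions. The symbol $\lambda$ denotes the leaky integrator $(\lambda f)(t)=\int_0^te^{-(t-\tau)}f(\tau)d\tau$; for bounded functions on $\mathbb R$ the integral starts at $-\infty$. We also use $\lambda$ as an indeterminate, with $\lambda=1/(s+1)$. The space of real polynomials in $\lambda$ of degree at most $k$ is $\mathcal P_k$. Given $\alpha>0$, we write $\|f\|_t=\sup_{\tau\le t}e^{-\alpha(t-\tau)}|f(\tau)|$. A trigonometric polynomial is a finite sum $\sum_l c_le^{\mathrm i\beta_lt}$ with arbitrary real $\beta_l$; the $\mathrm i\beta_l$ are its exponents. The superscript $\dagger$ denotes the pseudoinverse, and a bar denotes complex conjugation.

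## II. Preliminaries

Consider the system
$$\dot x=Ax+Bu+P\omega,\qquad e=Cx+Qr, \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e\in\mathbb R^p$. The signal $\omega=\operatorname{col}(r,d)$ is generated by (1) for $t\ge0$.

**Assumption 1.** The triple $(A,B,C)$ is minimal, and $G(s)=C(sI-A)^{-1}B$ has normal rank $p$.

From now on a *plant* is a triple satisfying Assumption 1. Plants form an open subset of the space of all triples of the given dimensions. Let
$$\mathcal R(s)=\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}.$$

**Definition 1 (Zero-free Plant).** A point $z\in\mathbb C$ is a *zero* if $\operatorname{rank}\mathcal R(z)<n+p$. We count $\infty$ as a zero when $\operatorname{rank}CB<p$. A plant with no zero in $\mathbb C\cup\{\infty\}$ is *zero-free*.

If $m=p<n$, no plant is zero-free, because $\det\mathcal R$ has degree $n-p$ when $CB$ is invertible. If $m>p$, zero-free plants are generic [18]. For example, $G=[N_1,\ N_2]/\det(sI-A)$ is zero-free exactly when $N_1$ and $N_2$ are coprime and one of them has degree $n-1$. Both may have unstable roots.

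As in [7], disturbances may jump and references may have corners. We list the entries of $\Lambda$ in a vector $g$, replacing each entry $w$ in a row of $r$ by $\dot w+w$. Such an entry is recovered from the corresponding component $g_j$ as $w=\lambda g_j+w(0)e^{-t}$.

**Assumption 2.** The vector $g$ is piecewise continuous and $g=O(\rho)$, where $\rho\ge1$ is a $\mathcal C^1$ weight with $\dot\rho/\rho\to0$.

Bounded signals correspond to $\rho\equiv1$, and polynomial growth is allowed. For $f=O(\rho)$, a *limit* $f_\infty$ of $f$ is a weak-$*$ limit in $L^\infty(\mathbb R)$ of $(f/\rho)(t_j+\cdot)$, with $t_j\to\infty$ and $f/\rho$ extended by zero. Limits exist along a subsequence of any such sequence. They form a weak-$*$ compact, translation-invariant set.

The weight satisfies $\rho(t+\cdot)/\rho(t)\to1$ locally uniformly, and $\rho(\tau)\le c_\delta e^{\delta|t-\tau|}\rho(t)$ for every $\delta>0$. Hence passing to a limit commutes with $D$ and $\lambda$. If also $\dot f=O(\rho)$, the convergence is locally uniform.

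**Definition 2 (Slowly Harmonic Signal).** A bounded signal $h$ is *slowly harmonic* if
$$\chi_t(D)\,\lambda^{N+1}h(t)\to0\qquad(t\to\infty) \tag{3}$$
for some monic real polynomial $\chi_t(s)$ of degree $N\ge1$ whose coefficients are bounded $\mathcal C^1$ functions of $t$ with derivatives tending to zero. The associated *spectrum* $\Sigma$ is the compact set of roots of the accumulation points of $\chi_t$ as $t\to\infty$.

Condition (3) is a version of the integral immersion of [7], with leaky integrators and slowly varying coefficients. Every limit of such an $h$ is a bounded solution of a constant-coefficient equation, and hence a trigonometric polynomial.

**Definition 3 (Rich Signal).** A piecewise continuous $f=O(\rho)$ with values in $\mathbb R^\sigma$ is *rich* if $a(D)f_\infty\ne0$ for every limit $f_\infty$ and every non-zero polynomial row $a(s)$.

A scalar signal is rich exactly when none of its limits is a trigonometric polynomial.

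**Assumption 3.** We have $g=h+E(\lambda)f$, where $h$ is slowly harmonic, $f$ is rich and $E$ is a non-zero polynomial matrix.

**Proposition 1.**

(a) Let $f=O(\rho)$ be piecewise continuous. Suppose there are $T,\delta>0$ such that, for each $i$, every interval of length $T$ contains a time $\tau$ with the following property. On $(\tau-\delta,\tau+\delta)$, the function $f/\rho$ is the sum of a $\delta^{-1}$-Lipschitz function and a step at $\tau$, of size at least $\delta$, in the $i$-th component only. Then $f$ is rich.

(b) Let $g$ be periodic or almost periodic, with $\rho\equiv1$. Then either $g$ is almost everywhere equal to a trigonometric polynomial, or Assumption 3 holds.

*Proof.* See Appendix A. ∎

Part (a) covers a square or pulse-width-modulated disturbance, and a triangular reference, with arbitrary switching times whose spacing is bounded above and below.

## III. Robust Problem

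### A. Problem Formulation

The regulators that we construct have the form
$$\dot\xi=\mathcal G_\xi(t)\xi+\mathcal G_e(t)e,\qquad u=K_\xi(t)\xi, \tag{4}$$
with finite-dimensional state and bounded piecewise continuous coefficients. For these, *stabilising* means that the unforced closed loop is uniformly exponentially stable. The negative results hold for a much larger class.

**Definition 4 (Linear Regulator).** A *linear regulator* is a real vector space $\mathcal B$ of locally bounded measurable triples (measured error, measured state, input) on $\mathbb R_{\ge0}$. It *stabilises* a plant if there are $M,\alpha>0$ such that, for every locally bounded measurable $v=(v_1,v_2,v_3)$, the loop
$$\dot x=Ax+Bu+v_1,\qquad (Cx+v_2,\ x+v_3,\ u)\in\mathcal B \tag{5}$$
has a solution, and every solution satisfies
$$|x(t)|+|u(t)|\le M\|v\|_t+o(1)\qquad(t\to\infty). \tag{6}$$

Every stabilising regulator (4) qualifies. So does any sampled-data, hybrid, delayed or infinite-dimensional linear controller whose loop satisfies (6).

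**Problem 1 (Robust Regulation on a Set of Plants).** Given a set $\mathcal K$ of plants, find one regulator such that, for every plant in $\mathcal K$:

- **(S)** the regulator stabilises the plant;
- **(R)** $e(t)\to0$ along every closed-loop solution of (1), (2), for all $P$, $Q$ and $\omega_0$.

The problem is *structurally solvable* at a plant if it is solvable on a neighbourhood of that plant. By linearity, requiring (R) only on an open set of pairs $(P,Q)$ gives the same problem.

### B. Solvability of the Robust Problem

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** Suppose Assumption 3 holds. For any plant, the following are equivalent.

(i) Problem 1 is structurally solvable by a linear regulator.

(ii) Problem 1 is structurally solvable by a regulator (4).

(iii) The plant is zero-free.

The classical non-resonance condition tests $\mathcal R(s)$ on the spectrum of the exosystem. Under Assumption 3 it must be tested on all of $\mathbb C\cup\{\infty\}$, so the minimum-phase property does not help.

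**Theorem 2.** Let $m=p+1<n$. Suppose $g=Ef$, with $f$ rich and $E\ne0$ constant. Let $\mathcal K$ be any compact set of plants. Then Problem 1 is solvable by a linear regulator on a neighbourhood of $\mathcal K$ if and only if every plant in $\mathcal K$ is zero-free. In that case it is solved by a regulator (4) whose internal model has order $\sigma m(n-p)$ and does not depend on $\mathcal K$.

**Theorem 3.** Let $g$ be bounded, with $\rho\equiv1$. For a plant that is not zero-free, the following are equivalent.

(i) Problem 1 is structurally solvable by a linear regulator.

(ii) Problem 1 is structurally solvable by a regulator (4).

(iii) There are an integer $N_0$ and a compact set $\mathcal F\subset\mathrm i\mathbb R$ containing no zero, such that every limit of $g$ is a trigonometric polynomial with at most $N_0$ exponents, all in $\mathcal F$.

(iv) The signal $g$ is slowly harmonic, with a spectrum that contains no zero.

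The three proofs are completed in Section V-D.

**Remark 1.** Let $g=\sin\phi(t)$ with $\dot\phi=2+\sin\log(1+t)$. Its limits are sinusoids whose frequencies fill $[1,3]$, so Theorem 3 gives a robust regulator for any SISO plant with a negative real zero and no zero on the imaginary axis. The error-zeroing inputs of nearby plants involve $(D-z)^{-1}g$ for a continuum of $z<0$. These functions are linearly independent modulo vanishing terms, since a relation would give a rational function vanishing on $\mathrm i[1,3]$. Thus the mechanism left open in [9, Remark 4.2] does occur.

## IV. Plants with a Zero

The first lemma replaces the assumption that the regulator is finite-dimensional.

**Lemma 1.** Let $\mathcal Y$ be a vector space of bounded Lipschitz functions $y:\mathbb R\to\mathbb C$ such that
$$|\dot y(t)|\le M\|y\|_t\quad\text{for almost every }t. \tag{7}$$
Then $\|y\|_{t+\tau}\le e^{M\tau}\|y\|_t$ for $\tau\ge0$, and $\dim\mathcal Y$ is bounded by a number depending only on $M$ and $\alpha$.

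*Proof.* See Appendix B. ∎

A point $z\in\mathbb C$ is a zero exactly when there is a non-zero row $(\eta,\gamma)$ with
$$\eta A=z\eta+\gamma C,\qquad \eta B=0. \tag{8}$$

Fix a plant, a linear regulator that stabilises it, a vector $b\in\mathbb C^n$ with $Cb\ne0$, and a sequence $t_j\to\infty$. We allow complex solutions of (5), meaning that their real and imaginary parts are solutions. Let $\mathcal Z$ be the set of $\zeta\in L^\infty(\mathbb R)$ for which (5) has a solution such that
$$v_2=0,\quad v_3=0,\quad v_1=O(\rho),\quad Cx\to0,$$
and $v_1$ has the limit $b\zeta$ along $t_j$. This is a complex vector space.

**Lemma 2.** There are constants $N_1$ and $c>0$, independent of the sequence $t_j$, with the following properties.

(a) $\dim\mathcal Z\le N_1$.

(b) If $e^{\mathrm i\beta t}\in\mathcal Z$, then $|\beta|\le c$.

(c) If $e^{\mathrm i\beta t}\in\mathcal Z$ and (8) holds with $\eta b=1$, then $|\mathrm i\beta-z|\ge1/(c|\eta|)$.

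*Proof.* Take a solution associated with $\zeta\in\mathcal Z$ and put $\tilde x=x-\lambda v_1$. Then $(\tilde x,u)$ solves (5) with the disturbance $((A+I)\lambda v_1,\ C\lambda v_1,\ \lambda v_1)$. By (6),
$$|\tilde x(t)|+|\dot{\tilde x}(t)|\le M_1\|\lambda v_1\|_t+o(1),$$
where $M_1$ depends only on the loop.

Let $y=\lambda\zeta$. The translates of $\lambda v_1/\rho$ converge locally uniformly to $by$, and the exponential weight controls their remote past. Along a subsequence we therefore obtain
$$|\tilde x_\infty(t)|+|\dot{\tilde x}_\infty(t)|\le M_1|b|\,\|y\|_t,\qquad C\tilde x_\infty=-Cb\,y.$$
Thus $y$ satisfies (7) with the constant $M_2=M_1|b|/|Cb|$. Since $\lambda$ is injective, Lemma 1 gives (a).

If $\zeta=e^{\mathrm i\beta t}$, then $|y|$ is constant and at most one. Inequality (7) gives $|\beta|\le M_2$, which is (b).

For (c), note that $x_\infty=\tilde x_\infty+by$ is bounded by $(M_1+1)|b|$. By (8), the function $q=e^{-\mathrm i\beta t}\eta x_\infty$ satisfies $\dot q=(z-\mathrm i\beta)q+1$. Averaging over long intervals gives $1\le|z-\mathrm i\beta|\sup|q|$. ∎

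We now move a zero by a small perturbation of $A$. This forces the unperturbed loop to reject a continuum of filtered copies of the signal.

**Proposition 2.** Suppose that a plant is not zero-free and that Problem 1 is structurally solvable at it by a linear regulator. Then statement (iii) of Theorem 3 holds, for any weight $\rho$ allowed by Assumption 2.

*Proof.* *Step 1: the perturbation.* Let $z$ be a finite zero, with $(\eta,\gamma)$ as in (8), chosen real if $z$ is real. The row $\eta$ is not in the row space of $C$. Indeed, if $\eta=\gamma_0C$, then $(\eta,\gamma+(z-s)\gamma_0)$ annihilates $\mathcal R(s)$ for every $s$, contrary to Assumption 1.

If $z$ is real, choose a real $b$ with $\eta b=1$ and $Cb\neq0$, and put $\Pi=b\eta$.

If $z$ is not real, then $\eta$ and $\bar\eta$ are independent. Otherwise $\eta$ could be scaled to be real, and the imaginary part of (8) would place it in the row space of $C$. The vectors with $\eta b=1$ and $\bar\eta b=0$ span $\ker\bar\eta$. The real matrix $C\ne0$ cannot vanish on this space, because $\bar\eta$ is not proportional to a real row. Choose such a $b$ with $Cb\ne0$, and put $\Pi=b\eta+\bar b\bar\eta$.

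In both cases $\Pi$ is real and $\eta\Pi=\eta$.

*Step 2: filtered copies.* Let $w$ be an entry of $\Lambda$, with limit $w_\infty$ along $t_j$. For small real $\epsilon$, let $x^\epsilon$ be a closed-loop solution for the plant $(A+\epsilon\Pi,B,C)$ with $P\omega=bw$ and $Q=0$. Then $x^\epsilon=O(\rho)$ and $Cx^\epsilon\to0$.

Let $\epsilon\ne0$ and $\operatorname{Re}z+\epsilon\ne0$. By (8), every subsequential limit of $\eta x^\epsilon$ along $t_j$ is a bounded solution of
$$\dot\zeta=(z+\epsilon)\zeta+w_\infty. \tag{9}$$
There is only one such solution on $\mathbb R$; call it $\zeta_\epsilon$. If $z$ is not real, the same argument shows that $\bar\eta x^\epsilon$ has the limit zero. Hence $\Pi x^\epsilon$ has the limit $b\zeta_\epsilon$.

The difference $x^\epsilon-x^0$ solves (5) for the unperturbed plant with $v=(\epsilon\Pi x^\epsilon,0,0)$, and its output tends to zero. Therefore $\zeta_\epsilon\in\mathcal Z$.

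*Step 3: conclusion for finite zeros.* By Lemma 2(a), any $N_1+1$ distinct values $\epsilon_i$ give a non-trivial relation $\sum_i a_i\zeta_{\epsilon_i}=0$. By (9),
$$\sum_ia_i\prod_{l\ne i}(D-z-\epsilon_l)\,w_\infty=0.$$
This differential operator is non-zero and has order at most $N_1$. As $w_\infty$ is bounded, $w_\infty=\sum_lc_le^{\mathrm i\beta_lt}$ with at most $N_1$ terms and $c_l\neq0$. Then
$$\zeta_\epsilon=\sum_l\frac{c_l\,e^{\mathrm i\beta_lt}}{\mathrm i\beta_l-z-\epsilon}.$$
Cauchy matrices are invertible, so each $e^{\mathrm i\beta_lt}$ lies in $\mathcal Z$. By Lemma 2(b) and (c), the exponents are bounded and separated from $z$, uniformly over all limits. Repeating the argument for the finitely many entries and finite zeros proves the claim.

*Step 4: the only zero is $\infty$.* Take a real $\gamma_0\ne0$ with $\gamma_0CB=0$. For large real $z$, put
$$\eta_z=z\gamma_0C(zI-A)^{-1},\qquad B_z=B-\eta_z^\top\eta_zB/|\eta_z|^2.$$
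As $z\to\infty$ we have $\eta_z\to\gamma_0C\ne0$, and so $B_z\to B$. The plant $(A,B_z,C)$ has the zero $z$, and for large $z$ the problem is structurally solvable at it. Apply Steps 1–3 to this plant. ∎

**Remark 2.** Some persistence hypothesis is needed even for zero-free plants. If (R) holds, then $w_\infty\in\mathcal Z$, so $\lambda w_\infty$ satisfies (7). By Lemma 1, a limit that vanishes on a left half-line vanishes identically. Hence Problem 1 is never solvable for identical pulses separated by unbounded gaps.

## V. Internal Model Principle

### A. Polynomial Regulator Equations

Let $\tilde A=A+I$. For $k\ge1$ define
$$\mathcal T:\mathcal P_{k-1}^n\times\mathcal P_k^m\to\mathcal P_k^n\times\mathcal P_{k-1}^p,\qquad \mathcal T(Y,U)=\big((I-\lambda\tilde A)Y-BU,\ CY\big).$$
For any scalar signal $\varphi$, the pair $x=\lambda Y(\lambda)\varphi$, $u=U(\lambda)\varphi$ satisfies
$$\dot x-Ax-Bu=\big[(I-\lambda\tilde A)Y-BU\big]\varphi,\qquad Cx=\lambda\,CY\varphi. \tag{10}$$
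The domain and target of $\mathcal T$ are finite-dimensional and do not depend on the plant. Surjectivity is therefore preserved by small perturbations, and this is the source of robustness.

**Lemma 3.**

(a) If the plant is zero-free and $k\ge n-\operatorname{rank}B$, then $\mathcal T$ is onto.

(b) If the plant is zero-free and $n>p$, then $\operatorname{rank}B>p$.

(c) For any plant, if $U\in\mathcal P_k^m$ and $GU=0$, then $\mathcal T(Y,U)=0$ for some $Y$.

*Proof.* Let $\mathcal C$ be the row space of $C$, and define
$$\mathcal E_0=\{\eta:\eta B=0\},\qquad \mathcal E_{j+1}=\{\eta\in\mathcal E_0:\eta\tilde A\in\mathcal E_j+\mathcal C\}.$$
This sequence is decreasing. For a zero-free plant, $\operatorname{rank}CB=p$ gives $\mathcal E_0\cap\mathcal C=0$.

Suppose $\mathcal E_{j+1}=\mathcal E_j\neq0$. The map sending $\eta\in\mathcal E_j$ to the $\mathcal E_j$-component of $\eta\tilde A$ has a complex eigenvector. This eigenvector satisfies (8), which is impossible. So the sequence decreases strictly until it reaches zero, and $\mathcal E_k=0$ for $k\ge n-\operatorname{rank}B$.

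A functional annihilating the range of $\mathcal T$ consists of rows $\eta_0,\dots,\eta_k$ and $\gamma_0,\dots,\gamma_{k-1}$ with
$$\eta_iB=0\quad(0\le i\le k),\qquad \eta_{i+1}\tilde A=\eta_i+\gamma_iC\quad(0\le i<k).$$
By induction $\eta_i\in\mathcal E_i$, so $\eta_k=0$. Since $\mathcal E_0\cap\mathcal C=0$ and $C$ has full row rank, backward induction shows that all these rows vanish. This proves (a).

If $\operatorname{rank}B=p<n$, then $\mathcal E_0\oplus\mathcal C$ is the whole space, and $\mathcal E_1=\mathcal E_0\ne0$. This proves (b).

For (c), expand $Y=(I-\lambda\tilde A)^{-1}BU=\sum_iY_i\lambda^i$. Since $G=\lambda C(I-\lambda\tilde A)^{-1}B$, we have $CY_i=0$ for all $i$. Also $Y_{i+1}=\tilde AY_i$ for $i\ge k$. Observability gives $Y_k=0$, so $Y\in\mathcal P^n_{k-1}$. ∎

### B. Achieving the Internal Model Property

Let $g=h+E(\lambda)f$, with $h$ slowly harmonic and $f$ rich, and let $\mathcal K$ be a compact set of plants. Consider two conditions.

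- **(H)** There is a real $m\times p$ polynomial matrix $V(s)=\sum_jV_js^j$ such that $\mathcal R_V(s)=\mathcal R(s)\operatorname{diag}(I_n,V(s))$ is invertible for every $s\in\Sigma$ and every plant in $\mathcal K$.
- **(F)** There are $k>\deg E$ and a subspace $\mathcal U\subset\mathcal P_k^m$ such that $\mathcal T$, restricted to $\mathcal P_{k-1}^n\times\mathcal U$, is bijective for every plant in $\mathcal K$.

Either $h$ or $f$ may be absent. The corresponding condition and the corresponding part of the model below are then omitted.

Let $S(t)$ be the companion matrix of $\chi_t$, with ones on the superdiagonal, and let $c_0=[1,0,\dots,0]$. The internal model has states $\Theta\in\mathbb R^{N\times p}$ and $U_i=\sum_jU_{ij}\lambda^j\in\mathcal U$, for $i=1,\dots,\sigma$:
$$\dot\Theta=S\Theta,\qquad \dot U_i=\frac{\dot\rho}{\rho}U_i,\qquad u=\sum_jV_j(c_0S^j\Theta)^\top+\sum_{i,j}U_{ij}\frac{\lambda^jf_i}{\rho}.$$
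Collect these states in a vector $\theta$ and add two stabilising inputs:
$$\dot\theta=\Phi_{\rm im}(t)\theta+u_\theta,\qquad u=\Xi_{\rm im}(t)\theta+u_s. \tag{11}$$
The matrices $\Phi_{\rm im}$ and $\Xi_{\rm im}$ are bounded and piecewise continuous.

**Lemma 4.** Suppose (H) and (F) hold. For every plant in $\mathcal K$ and all $P,Q,\omega_0$, there are functions $x^*,\theta^*$, defined for large $t$, such that
$$\dot x^*=Ax^*+B\Xi_{\rm im}\theta^*+P\omega+o(1),\qquad \dot\theta^*=\Phi_{\rm im}\theta^*+o(1),\qquad Cx^*+Qr\to0.$$

*Proof.* Up to vanishing terms, $(P\omega,Qr)$ is a sum of pairs $(b_1g_j,0)$ and $(b_1\lambda g_j,b_2\lambda g_j)$ with constant vectors $b_1,b_2$. By linearity we may treat each component of $f$ and $h$ separately.

The contribution of $f_i$ has the form $(P_i(\lambda)f_i,\ \lambda Q_i(\lambda)f_i)$, with $\deg P_i\le k$ and $\deg Q_i\le k-1$. By (F), solve $\mathcal T(Y,U)=(P_i,-Q_i)$ with $U\in\mathcal U$. By (10), the choice $x^*=\lambda Y(\lambda)f_i$ and $U_i^*=\rho U$ satisfies the equations exactly.

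Now let $w=\lambda h_j$. The substitution $x\mapsto x-b_1w$ turns $(b_1h_j,0)$ into $(\tilde Ab_1w,Cb_1w)$. It is therefore enough to treat a pair $(b_1w,b_2w)$.

Put $y=\lambda^{N+1}h_j$ and $\nu=\operatorname{col}(y,\dots,y^{(N-1)})$. Then $\nu$ is bounded and, by (3), $\dot\nu=S\nu+o(1)$. For a polynomial $\pi_t(s)$ whose coefficients are bounded and have vanishing derivatives, write $\langle\pi\rangle=c_0\pi_t(S)\nu$, entrywise for vectors. Then
$$\tfrac{d}{dt}\langle\pi\rangle=\langle s\pi\rangle+o(1),\qquad\langle\chi\pi\rangle=0,\qquad w=\langle(s+1)^N\rangle+o(1).$$

By (H), $\det\mathcal R_V$ is coprime to every accumulation point of $\chi_t$. For large $t$, the congruence
$$\mathcal R_V(s)\operatorname{col}(X_t,Z_t)\equiv(s+1)^N\operatorname{col}(b_1,-b_2)\pmod{\chi_t}$$
therefore has a unique solution of degree less than $N$. This solution depends smoothly on $\chi_t$ near the compact set of accumulation points. Its coefficients are thus bounded and have vanishing derivatives.

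Take $x^*=\langle X\rangle$, and let $\Theta^*$ have the columns $Z_{t,i}(S)\nu$. Then $\dot\Theta^*=S\Theta^*+o(1)$, and the output of the model is $\langle VZ\rangle$. Applying $\langle\cdot\rangle$ to the congruence gives the other two equations. ∎

The model generates all the required inputs. The next lemma shows that it has no state that is invisible at the error.

**Lemma 5.** Suppose (H) and (F) hold. There are $t^*,T,c>0$ such that, for every plant in $\mathcal K$, every solution of (2), (11) with $\omega=0$, $u_s=0$ and $u_\theta=0$ satisfies
$$\max_{[t,t+T]}|e|\ge c\,|(x(t),\theta(t))|\qquad(t\ge t^*). \tag{12}$$

*Proof.* Otherwise there are plants in $\mathcal K$, times $t_j\ge j$, and solutions of unit norm at $t_j$ with $|e|\le1/j$ on $[t_j,t_j+j]$. Pass to a subsequence along which the plants converge, $\chi_{t_j}\to\chi_\infty$, and $f$ has a limit $f_\infty$. The coefficients are bounded, so the translated solutions also converge locally uniformly along a subsequence.

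The limit solution has unit initial norm and constant $U_i\in\mathcal U$. With $y=(c_0\Theta)^\top$, it satisfies on $(0,\infty)$
$$\dot x=Ax+Bu,\quad Cx=0,\quad u=V(D)y+\sum_iU_i(\lambda)f_{i,\infty},\quad \chi_\infty(D)y=0.$$
Put $\mathcal N(s)=C\operatorname{adj}(sI-A)B$, so that $\mathcal N(D)u=0$. Applying $\chi_\infty(D)(D+1)^k$ gives $\sum_ia_i(D)f_{i,\infty}=0$ on $(0,\infty)$, where
$$a_i(s)=\chi_\infty(s)(s+1)^k\mathcal N(s)\,U_i\big(\tfrac1{s+1}\big).$$
A weak-$*$ limit of forward translates of $f_\infty$ is a limit of $f$, and satisfies this equation on all of $\mathbb R$. Since $f$ is rich, $a_i=0$, that is, $GU_i=0$. Lemma 3(c) and (F) give $U_i=0$.

It follows that $\mathcal R_V(D)\operatorname{col}(x,y)=0$, and so $(\det\mathcal R_V)(D)y=0$. This polynomial is coprime to $\chi_\infty$. Hence $y=0$ and $\Theta=0$. Finally $x=0$ by observability, which contradicts the normalisation. ∎

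### C. Robust Stabilisation

**Lemma 6.** Let $\mathcal K$ be a compact set of plants for which (12) holds. Then one controller of the form (4), with input $e$ and output $(u_s,u_\theta)$, makes the unforced cascade (2), (11) uniformly exponentially stable for every plant in $\mathcal K$.

*Proof.* See Appendix C. ∎

**Proposition 3.** Under (H) and (F), Problem 1 is solvable on $\mathcal K$ by a regulator (4).

*Proof.* Combine (11) with the controller given by Lemmas 5 and 6. The result has the form (4) and satisfies (S). By Lemma 4, the triple $(x^*,\theta^*,0)$ satisfies the closed-loop equations up to terms that tend to zero. By exponential stability, its difference from any closed-loop solution tends to zero. Hence $e\to0$. ∎

### D. Proofs of the Theorems

We first check that (H) holds near any plant that has no zero in $\Sigma$. Take a left coprime polynomial factorisation $G=D_G^{-1}N_G$. For a minimal plant, $\det D_G$ is a non-zero multiple of $\det(sI-A)$, and the finite zeros are the points where $N_G$ loses rank [19, Chapter 6].

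Choose a unimodular $W$ with $N_GW=[\hat N,\ 0]$ and $\hat N$ square. Let $V$ consist of the first $p$ columns of $W$. Then $\det\mathcal R_V=\det(sI-A)\det(GV)$ is a non-zero multiple of $\det\hat N$, so it has no root in $\Sigma$. Since $\Sigma$ is compact, this remains true for nearby plants.

*Proof of Theorem 1.* Clearly (ii) implies (i).

Suppose (i) holds and the plant has a zero. By Proposition 2, all limits of $g$ are trigonometric polynomials, as are those of $h$. So $E(\lambda)f_\infty$ is a trigonometric polynomial, and it is annihilated by a non-zero scalar polynomial in $D$. Multiplying by a power of $D+1$ and using $E\ne0$ contradicts richness. Thus (i) implies (iii).

Suppose (iii) holds, and take $k>\max(n,\deg E)$. By Lemma 3(a), $\mathcal T$ is onto. It is injective on $\mathcal P^n_{k-1}\times\{0\}$, because $(I-\lambda\tilde A)Y=0$ implies $Y=0$. Complete the image of this subspace to the whole target with a minimal family of vectors $\mathcal T(0,U)$, and let $\mathcal U$ be the span of these $U$. The restricted map is bijective at the nominal plant, and therefore at nearby plants. Thus (F) and (H) hold on a compact neighbourhood, and Proposition 3 gives (ii). ∎

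*Proof of Theorem 2.* Necessity follows from Theorem 1. For sufficiency, take $k=n-m\ge1$ and $\mathcal U=\mathcal P_k^m$. By Lemma 3(b), every plant in $\mathcal K$ has $\operatorname{rank}B=m$, so $\mathcal T$ is onto by Lemma 3(a). The dimensions of its domain and target differ by $(m-p)k+m-n=0$. Hence $\mathcal T$ is bijective on $\mathcal K$, and on a compact neighbourhood of $\mathcal K$. Apply Proposition 3 with $h$ absent. The model (11) has order $\sigma m(k+1)=\sigma m(n-p)$. ∎

*Proof of Theorem 3.* Clearly (ii) implies (i), and Proposition 2 shows that (i) implies (iii). Proposition 3, with $f$ absent, shows that (iv) implies (ii). It remains to derive (iv) from (iii). We may assume $N_0\ge1$.

Let $\pi(s)$ be the product of $s-z$ over the distinct finite zeros, and put $N=N_0+\deg\pi$. Each limit $g_\infty$ is annihilated by a monic real polynomial $\chi^0$ of degree at most $N_0$ with roots in $\mathcal F$. Let $\kappa$ be the real polynomial of degree less than $\deg\pi$ that interpolates $1/\chi^0$ at the finite zeros, with $\kappa=0$ if there are none. Then
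$$\chi=\chi^0\,\big(s^{N_0-\deg\chi^0}\pi+\kappa\big)$$
is monic of degree $N$, annihilates $g_\infty$, and equals one at every finite zero. These polynomials form a bounded set, because $\mathcal F$ is compact and contains no zero. Let $\mathcal X$ be their closed convex hull.

Put $y=\lambda^{N+1}g$. Its derivatives up to order $N$ are bounded and Lipschitz. For every $T$,
$$\min_{\chi\in\mathcal X}\ \max_{[t-T,t+T]}|\chi(D)y|\to0\qquad(t\to\infty),$$
since otherwise some limit of $g$ would be annihilated by no member of $\mathcal X$. The same then holds with $T=T(t)\ge1$ increasing to infinity slowly enough.

Put $\tau_0=T(0)$ and $\tau_{j+1}=\tau_j+T(\tau_j)$. There are $\chi^{[j]}\in\mathcal X$ such that the maximum of $|\chi^{[j]}(D)y|$ on $[\tau_{j-1},\tau_{j+1}]$ tends to zero. Fix a smooth function $\phi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[\tau_j,\tau_{j+1}]$ define
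$$\chi_t=\chi^{[j]}+\phi\Big(\frac{t-\tau_j}{\tau_{j+1}-\tau_j}\Big)\big(\chi^{[j+1]}-\chi^{[j]}\big),$$
and take $\chi_t$ constant before $\tau_0$. Then (3) holds and $\dot\chi_t\to0$. Every accumulation point of $\chi_t$ lies in $\mathcal X$, so it equals one at each finite zero. This proves (iv). ∎

## VI. Illustrative Example

The circuit of [7, Section VI] is
$$\dot x_1=-\Big(a+\frac{R_L}{L_r}\Big)x_1-\frac{x_2}{L_r}+b_uu+b_dd,\qquad \dot x_2=cx_1,\qquad e=R_Lx_1+x_2-r.$$
Here $a=50/11$, $b_u>0$, $R_L\in[5,15]$ and $c=1/C_L\in[2,10]$. The reference is $t+1$ times a periodic triangular wave. The disturbance is a constant plus a square wave whose frequency tends to infinity. We take $\rho=t+1$.

*One input.* The plant has the stable zero $-c/R_L$. Uncertainty in the capacitor alone already prevents exact regulation, even with $P$ and $Q$ fixed.

Suppose a linear regulator stabilises and regulates the circuit for all $c$ in an interval, with $R_L$ fixed. Let $x^c$ be solutions with $d=0$ and a common $r\neq0$, and fix $c'$ in the interval. Then $x^c-x^{c'}$ solves (5) for the plant $c'$, with $v_1=(c-c')\operatorname{col}(0,x_1^c)$ and vanishing output.

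Along a sequence that defines a limit $r_\infty$, the limit $\zeta_c$ of $x_1^c$ is the bounded solution of $(R_LD+c)\zeta_c=Dr_\infty$. So $\zeta_c\in\mathcal Z$ for $c\ne c'$, with $b=\operatorname{col}(0,1)$. The triangular wave $r_\infty$ has infinitely many harmonics, and hence the $\zeta_c$ are linearly independent. This contradicts Lemma 2(a). In particular, the two designs simulated in [7] cannot be exact on the whole uncertainty set.

*Two inputs.* Add a current source across the capacitor, so that $\dot x_2=c(x_1+u_2)$. Then $B=\operatorname{diag}(b_u,c)$ is invertible. The kernel of $C$ is spanned by $Y_0=\operatorname{col}(1,-R_L)$, and $CAY_0=c-aR_L<0$. Every plant in the uncertainty set is therefore minimal and zero-free.

The triangular entries of $\Lambda$ give a rich signal by Proposition 1(a), with $E$ constant. For $k=1$, the map $\mathcal T$ is onto, and its kernel is spanned by $(Y_0,B^{-1}(I-\lambda\tilde A)Y_0)$. The second input component of this vector has the constant term $-R_L/c\ne0$. Hence (F) holds when $\mathcal U$ consists of the $U\in\mathcal P_1^2$ whose second component has no constant term.

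The translates of the disturbance converge weak-$*$ to a constant, so it is slowly harmonic with $\chi_t(s)=s$. Condition (H) holds with $V=\operatorname{col}(1,0)$, since the first channel has no zero at the origin. By Proposition 3, a single regulator (4) achieves exact regulation on the whole uncertainty set.

## VII. Conclusion

For minimal, right-invertible, strictly proper plants and the signals of Assumption 3, structurally stable linear regulation is possible exactly when the plant is zero-free. One redundant input generically achieves this. For the other plants, the bounded signals that can be robustly rejected are exactly the slowly harmonic, non-resonant ones.

The results have three limits. For zero-free plants we give sufficient conditions on the signals, not a complete classification. Robustness is with respect to parameters at a fixed plant order, not to unmodelled dynamics. Finally, the stabiliser is an existence construction and may need large gains.

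## References

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[2] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[3] Z. Zhang and A. Serrani, "Adaptive robust output regulation of uncertain linear periodic systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] L. Paunonen, "Robust output regulation for continuous-time periodic systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] L. Marconi and A. R. Teel, "Internal model principle for linear systems with periodic state jumps," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] D. Carnevale, S. Galeani, L. Menini, and M. Sassano, "Robust hybrid output regulation for linear systems with periodic jumps: Semiclassical internal model design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

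[7] Z. Niu, D. Astolfi, and G. Scarciotti, "Output regulation of linear systems with non-periodic non-smooth exogenous signals," arXiv:2505.21209, version of May 2025.

[8] Z. Niu, D. Astolfi, and G. Scarciotti, "On the solvability of quasi-regulator equations in non-smooth output regulation," arXiv:2605.28665, 2026.

[9] J. Zha and Z. Zhang, "Robust output regulation of uncertain linear time-varying systems," arXiv:2601.17464, 2026.

[10] J. Zha and Z. Zhang, "Adaptive robust output regulation of uncertain linear time-varying systems," arXiv:2611.15500, 2026.

[11] S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[12] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794.

[13] R. Mañé, "On the dimension of the compact invariant sets of certain non-linear maps," *Lecture Notes in Mathematics*, vol. 898, 1981.

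[14] T. H. Colding and W. P. Minicozzi II, "Harmonic functions on manifolds," *Ann. of Math.*, vol. 146, 1997.

[15] M. Miyoshi and Y. Kaneda, "Inverse filtering of room acoustics," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, 1988.

[16] L. Luo and D. E. Miller, "Near optimal LQR performance for uncertain first order systems," in *Proc. MTNS*, 2002.

[17] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[18] E. J. Davison and S. H. Wang, "Properties and calculation of transmission zeros of linear multivariable systems," *Automatica*, vol. 10, 1974.

[19] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

## Appendix

### A. Proof of Proposition 1

(a) By the Arzelà–Ascoli theorem, every limit $f_\infty$ has, for each $i$, a time at which only its $i$-th component jumps. Suppose $a(D)f_\infty=0$, where $a$ has degree $q$ and leading row $a_q\ne0$. Integrating $q$ times shows that $a_qf_\infty$ is almost everywhere equal to a continuous function. This fails at a jump of any component that has a non-zero coefficient in $a_q$.

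(b) Let $\ell$ be the dimension of $g$. For a periodic or almost periodic signal, the translates of any one limit are dense in the set of limits, and $g$ is the restriction of a limit. The operator $\lambda$ commutes with translations and is weak-$*$ continuous. Hence the module
$$\mathcal M=\{a\in\mathbb R[\lambda]^{1\times\ell}:a(\lambda)g_\infty=0\}$$
is the same for every limit $g_\infty$.

By the Smith form, there are a unimodular $W(\lambda)$ with rows $W_i$, and non-zero polynomials $\pi_1,\dots,\pi_q$, such that $\pi_1W_1,\dots,\pi_qW_q$ is a basis of $\mathcal M$. Write $W(\lambda)g=\operatorname{col}(g',f)$, where $g'$ has $q$ components. Then $g=h+E(\lambda)f$, where $h=W^{-1}(\lambda)\operatorname{col}(g',0)$ and $E$ consists of the last $\ell-q$ columns of $W^{-1}$.

All limits of $h$ are annihilated by $\prod_i\pi_i(\lambda)$, and hence by one monic polynomial $\chi(D)$ of some degree $N\ge1$. The bounded Lipschitz function $\chi(D)\lambda^{N+1}h$ has only the zero limit, so it tends to zero. Thus $h$ is slowly harmonic.

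If $q=\ell$, then $g=h$ is a trigonometric polynomial. If $q<\ell$, then $E\ne0$. In this case $f$ is rich, since a relation $a(D)f_\infty=0$ would place a non-zero combination of $W_{q+1},\dots,W_\ell$ in $\mathcal M$. ∎

### B. Proof of Lemma 1

By (7), $\|y\|_{t+\tau}\le\|y\|_t+M\int_0^\tau\|y\|_{t+s}\,ds$. Gronwall's inequality gives the first claim. In particular, each $\|\cdot\|_t$ is a norm on $\mathcal Y$.

Fix a real subspace of finite dimension $q$, with a Lebesgue measure. Let $\mathcal D_t$ be its unit ball for $\|\cdot\|_t$, and choose $T$ with $e^{-\alpha T}\le1/4$. On $[t,t+T]$, the members of $\mathcal D_t$ are bounded by $e^{MT}$ and have Lipschitz constant $Me^{MT}$. They can therefore be divided into $K=K(M,\alpha)$ classes, such that two members of one class differ by at most $1/2$ on that interval. Two such members satisfy
$$\|y-y'\|_{t+T}\le\max\{1/2,\ 2e^{-\alpha T}\}=1/2.$$
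So $K$ translates of $\frac12\mathcal D_{t+T}$ cover $\mathcal D_t$. Iterating,
$$\operatorname{vol}\mathcal D_{-jT}\le(K2^{-q})^j\operatorname{vol}\mathcal D_0.$$
Every $\mathcal D_t$ contains the unit ball of the supremum norm, which has positive volume. Letting $j\to\infty$ gives $2^q\le K$. ∎

### C. Proof of Lemma 6

Write $X=\operatorname{col}(x,\theta)$. We first design a deadbeat cycle that uses knowledge of the plant. We then implement it without that knowledge.

*Step 1: an ideal cycle.* Let $t_j=t^*+j(T+1)$, and split the stabiliser state as $\xi=(\xi',\xi'')$.

On $[t_j,t_j+T]$, set $u_s=0$ and $u_\theta=0$, and hold $\xi''$ constant. Divide this interval into $J\ge2$ equal pieces, and let each block of $\xi'$ integrate $e$ over one piece. Starting from $\xi=0$, this gives $\xi'=O_jX(t_j)$. The error has Lipschitz constant $L|X(t_j)|$, with $L$ uniform in $j$ and in the plant. By (12),
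$$|O_jX|\ge (T/J)(c-LT/J)|X|.$$
So $O_j$ is uniformly injective for a fixed large $J$.

On $[t_j+T,t_{j+1}]$, hold $\xi$ constant. Let $(u_s,u_\theta)$ be constant on each of $J$ equal pieces, with values given by the blocks of $\xi''$. Then
$$X(t_{j+1})=\Psi_jX(t_j)+\Gamma_j\xi''.$$
For a vector $\ell$, the blocks of $\Gamma_j^\top\ell$ are the integrals of $(B^\top\ell_x,\ell_\theta)$ over the pieces, where $(\ell_x,\ell_\theta)$ solves the adjoint equation with terminal value $\ell$. We have $\dot\ell_x=-A^\top\ell_x$, and $(A,B)$ is controllable on the compact set $\mathcal K$. Hence the maximum of $|(B^\top\ell_x,\ell_\theta)|$ is at least a uniform multiple of $|\ell|$. The same Lipschitz argument shows that $\Gamma_j$ is uniformly onto for a fixed large $J$.

Put $W_j=-\Gamma_j^\dagger\Psi_jO_j^\dagger$, and consider the following cycle.

1. Reset $\xi$ to zero.
2. Run the first phase.
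3. Replace $\xi''$ by $\xi''+W_j\xi'$.
4. Run the second phase.
5. Reset $\xi$ to zero.

Its transition matrix is zero. As functions on $\mathcal K$, the $W_j$ are uniformly bounded and equicontinuous. They are unchanged by a change of plant coordinates, because $O_j$ has full column rank and $\Gamma_j$ has full row rank. By minimality, they depend only on the Markov parameters $CA^qB$, $q\ge0$.

*Step 2: multiplication by Markov parameters.* A *schedule* is a choice of piecewise continuous stabiliser coefficients on an interval $[0,\delta]$, independent of the plant. Call a continuous square matrix function $W$ on $\mathcal K$ *attainable* if, for every $\epsilon>0$, some schedule of length at most $\epsilon$ has a closed-loop transition matrix within $\epsilon$ of $\operatorname{diag}(I,W)$, for all plants in $\mathcal K$ and all starting times.

Products and uniform limits of attainable functions are attainable. The reset $W=0$ is attained by $\dot\xi=-\delta^{-2}\xi$.

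For $a\ne b$, let $L_{ab}(\pi)$ be the shear that adds $\pi\xi_b$ to $\xi_a$. For a constant $\pi$, it is attained by $\dot\xi_a=\pi\xi_b/\delta$.

Now let $\pi=\kappa\,(CA^qB)_{il}$ with $\kappa\in\mathbb R$. Choose $\psi\in\mathcal C_c^\infty(0,1)$ with integral one, and put $\psi_\delta(\tau)=\psi(\tau/\delta)$. Use the schedule
$$(u_s)_l=\delta^{-1/2}\psi_\delta^{(q+1)}(\tau)\,\xi_b,\qquad \dot\xi_a=\kappa\,\delta^{-1/2}e_i,$$
with all other coefficients zero. Then $\xi_b$ is constant. Let $B_l$ be the $l$-th column of $B$. Integration by parts shows that the forced part of $x$ is
$$\delta^{-1/2}\xi_b\Big[\sum_{j=0}^qA^jB_l\,\psi_\delta^{(q-j)}(\tau)+O(\delta)\Big].$$
At $\tau=\delta$ this is $O(\delta^{1/2})|\xi_b|$. The derivatives of $\psi_\delta$ have integral zero, while $\psi_\delta$ has integral $\delta$. So $\xi_a$ increases by $\pi\xi_b+O(\delta^{1/2})|(X,\xi)|$. The free motion of $X$ changes it by $O(\delta)|X|$. All these bounds are uniform, so $L_{ab}(\pi)$ is attainable.

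*Step 3: multiplication by continuous functions.* Let $\mathcal A$ be the set of continuous $\pi:\mathcal K\to\mathbb R$ such that $L_{ab}(\kappa\pi)$ is attainable for all $a\ne b$ and all real $\kappa$. Since $\dim\xi\ge3$, there is a third index $a'$, and
$$L_{ab}(\pi)L_{ab}(\pi')=L_{ab}(\pi+\pi'),$$
$$L_{aa'}(\pi)L_{a'b}(\pi')L_{aa'}(-\pi)L_{a'b}(-\pi')=L_{ab}(\pi\pi').$$
Thus $\mathcal A$ is a closed algebra containing the constants and the entries of all Markov parameters. By the Stone–Weierstrass theorem, it contains every continuous function that depends only on those parameters. Operation 3 of the cycle is a product of shears with such coefficients, so it is attainable.

*Step 4: implementation.* Fix $\epsilon>0$. By the Arzelà–Ascoli theorem, the family $\{W_j\}$ has a finite $\epsilon$-net. Hence finitely many schedules, of length at most $\epsilon$, implement operations 1, 3 and 5 of all cycles to accuracy $2\epsilon$.

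Run these schedules in place of the beginning of the first phase, and of the beginning and the end of the second phase. The coefficients of the two phases are bounded independently of $\epsilon$, so shortening them changes their transition matrices by $O(\epsilon)$. The transition matrix of each cycle is therefore $O(\epsilon)$, uniformly in $j$ and in the plant.

Choose $\epsilon$ so that its norm is at most $1/2$, and set the stabiliser coefficients to zero on $[0,t^*]$. Only finitely many schedules are used, so the coefficients are bounded and piecewise continuous. Uniform exponential stability follows. ∎
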